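# Voltage Collapse Stabilization without Cooperation: Self-Enforcing Controllers for Resistive DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overloaded network can be held at its point of collapse if some loads agree to consume less. Existing stabilizers take this agreement for granted. This paper shows that it can enforce itself.

We consider any connected resistive DC network with known parameters and flexible loads. We ask which curtailments can be globally stabilized by local controllers with bounded conductances, in such a way that no load gains in the long run by disobeying, and no coalition gains for one member while keeping the others supplied. These are exactly the Pareto efficient curtailments in which no proper coalition with a curtailed member can guarantee its own shares. One exists for every overload, and a rule that is immune to misreported demands selects it. Our controller has one state per load and measures only that load's power. With inflexible loads, provided that such a curtailment serves them fully, it remains locally stable and immune to individual deviations.

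Self-enforcement has a cost. In a star network with $n$ loads, all curtailed, it rules out exponential stability. If the line is weaker than designed by a fraction $\delta$, at most $1/(1+(n-1)\delta)$ of the remaining capacity is delivered, and this bound is sharp.

## I. Introduction

A constant power load that receives too little power raises its conductance. When demand exceeds network capacity, this response lowers the voltage without restoring the power, and the voltage collapses [3]. Avraam, Rines, Sarker, Paganini and Mallada [1] interpreted this process as a tragedy of the commons. For a star DC network, they designed a controller with which cooperative loads locally stabilize the point of maximum power transfer. Avraam and Mallada [2] gave a second design for the star, based on a shared controller state. Both papers leave general networks open.

They also leave the commons problem unresolved, because the flexible loads are assumed to obey. Suppose that all loads are flexible and sit at the overload equilibrium of [1]. Obedient loads then keep their conductances fixed whatever the voltage does. Any one load can therefore take at least half of the network capacity, however many loads there are. This raises three questions:

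- Can collapse be stabilized when every flexible load is free to ignore its controller?
- Which allocations of the curtailment can be sustained in this way?
- What is lost by giving up cooperation?

We answer the first two for all connected resistive DC networks with flexible loads and known parameters (Theorems 1 and 3), and extend the construction to inflexible loads (Theorem 2). We give a sharp answer to the third for the star (Theorem 4). No payments or run-time messages are used, and no load observes another.

The difficulty is that stability and incentives conflict. To recover from a voltage sag, loads must give up power, and a disobedient load can cause a sag in order to collect that power. We choose the concessions so that together they slightly exceed the power that the sag wastes, while those of the obedient loads alone do not. Each load's concession is read from the trajectory of the uncontrolled collapse.

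The geometry of the feasible demands is known [4], as are the use of monotone dynamics for DC power flow [5] and its convexity in squared voltages [6]. Lemmas 1 and 2 restate these ideas in the form we need. The Perron description of efficiency also appears in [15].

In game theory, folk theorems sustain efficient outcomes by punishments [7], and links between dynamic equilibria and the core appear in [8], [10]. Continuous reaction functions [11] and Markov strategies [12] have been studied with observed actions or a common state. Kandori [13] asked for enforcement that is also globally stable. Our contribution is an exact characterization for the power network, attained by continuous first-order laws with private measurements. We borrow Holmström's idea that deterrence in a team requires waste [14], the monotone paths of small-gain theory [16], and the egalitarian algorithm of Dutta and Ray [17].

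Section II states the model and the problem. Section III identifies the allocations that can be enforced, and Section IV constructs the controller. Section V selects an allocation. Section VI gives examples and the cost of self-enforcement, and Section VII concludes.

## II. Preliminaries

Vector inequalities are entrywise, and $x>y$ means that every entry is strictly larger. We write $x\wedge y$ for the entrywise minimum and $x_+=\max\{x,0\}$.

### A. DC Power Network Model

Resistive lines join a set of load buses to constant voltage sources. Let $Y$ be the conductance matrix restricted to the load buses. It is symmetric and positive definite, with nonpositive off-diagonal entries. We assume that the load buses form a connected graph, so $Y$ is irreducible. The sources enter through a vector of currents $b\ge0$, $b\neq0$.

The loads are $N=\{1,\dots,n\}$, $n\ge2$. Load $k$ has conductance $g_k\ge0$ and demand $P_{0,k}>0$. Several loads may share a bus. For a vector $x$ indexed by buses, $x_k$ is its entry at the bus of load $k$. Let $G(g)$ be the diagonal matrix of total load conductance at each bus. Then

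$$v(g)=(Y+G(g))^{-1}b,\qquad P_k(g)=g_kv_k(g)^2. \tag{1}$$

The star of [1] has one bus, with $Y=g_l$, $b=Eg_l$ and capacity $P_{\max}=E^2g_l/4$.

Loads in a set $I$ are *inflexible* and follow

$$\dot g_k=P_{0,k}-P_k(g). \tag{2}$$

The others, $F=N\setminus I$, are *flexible*.

**Lemma 1 (Network Properties).**

1. Every voltage has a negative derivative in every $g_j$. Hence $P_k$ is nonincreasing in $g_j$ for $j\ne k$, and strictly decreasing if $g_k>0$.
2. Voltages and currents $g_kv_k$ are uniformly bounded. Hence powers are bounded, and $P_k(g)\le C_0/g_k$ for a constant $C_0$.
3. Let $\langle\cdot\rangle$ denote the mean along a bounded trajectory $g(t)$ over a finite interval, and set $\tilde g_k=\langle P_k\rangle/\langle v_k^2\rangle$. Then $P(\tilde g)\ge\langle P\rangle$.

*Proof.* The matrix $Y+G$ is an irreducible nonsingular M-matrix, so its inverse is entrywise positive. Differentiating (1) gives part 1. Part 2 follows from $0<v(g)\le v(0)$ and $Gv=b-Yv$.

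For part 3, let $w_\beta=\langle v_\beta^2\rangle^{1/2}$. Multiply row $\beta$ of $(Y+G)v=b$ by $v_\beta$, average, and apply Cauchy–Schwarz. This gives $(Y+G(\tilde g))w\le b$. Thus $w\le v(\tilde g)$, and $P_k(\tilde g)\ge\tilde g_kw_k^2=\langle P_k\rangle$. ∎

Part 1 implies that *a surplus can be shared*. If $P_S(g)\ge q_S>0$ on a set $S$, with strict inequality for one member, then slightly lowering that member's conductance makes all the inequalities strict.

### B. The Dynamic Game

**Definition 1 (Allocation).** An *allocation* is a vector $p=P(g^*)\le P_0$ with $g^*\ge0$. Load $k$ is *curtailed* if $p_k<P_{0,k}$. The allocation is *efficient* if no $g$ satisfies $P(g)\ge p$ and $P(g)\ne p$.

**Definition 2 (Controllers and Deviations).** A *local controller* is a finite-dimensional system

$$\dot z_k=\Phi_k(z_k,v_k),\qquad g_k=\Psi_k(z_k)\ge0,$$

with locally Lipschitz data and no finite escape time under bounded inputs. Its design may use the network parameters and the allocation.

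A *deviation* by a coalition $S\subseteq F$ replaces the members' conductances by any locally bounded measurable function $g_S(t)\ge0$. The other loads are *obedient*.

Since the system is deterministic, deviations cover all feedback strategies, including those that observe every state and act arbitrarily fast. The payoff of load $k$ is its long-run useful power,

$$\limsup_{T\to\infty}\frac1T\int_0^T\min\{P_k,P_{0,k}\}\,dt.$$

If no load is curtailed, then $\dot g_k=g_k^*-g_k$ gives each flexible load its largest possible payoff. We therefore consider allocations with at least one curtailed load.

**Problem 1 (Self-Enforcing Stabilization).** Let $F=N$. Find local controllers with the following properties.

- **(S1) Stability.** The closed loop has a globally asymptotically stable equilibrium at which $P=p$.
- **(S2) No short circuits.** Under every deviation, the conductances of obedient loads remain bounded.
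- **(S3) Deterrence.** For each initial state there is a constant $C$ such that, for every coalition $S$, curtailed load $i\in S$, deviation and horizon $T$,

$$\int_0^T(P_i-p_i)\,dt\le C+C\sum_{j\in S\setminus\{i\}}\int_0^T(p_j-P_j)_+\,dt. \tag{3}$$

We call a solution a *self-enforcing stabilizer* for $p$.

For $S=\{i\}$, inequality (3) bounds the extra energy that a curtailed load can collect over all time. A fully served load has nothing to gain. So (S1) and (S3) make obedience a Nash equilibrium from every initial state. For larger $S$, inequality (3) says that a sustained gain for one member requires sustained shortfalls for its partners.

## III. Coalitional Interpretation of Voltage Collapse

### A. Cohesive Allocations

**Definition 3 (Cohesion).** A coalition $S$ is *self-sufficient* for $p$ if some $g_S$ satisfies $P_S(g_S,g_{-S})\ge p_S$ for all $g_{-S}\ge0$. An allocation is *cohesive* if it is efficient and no self-sufficient coalition $S\ne N$ contains a curtailed load.

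This is a strict form of Aumann's $\alpha$-core [9]. A cohesive allocation is positive, because a load with $p_i=0$ is curtailed and self-sufficient. Our main result is the following.

**Theorem 1 (Characterization of Enforceable Allocations).** *Let all loads be flexible, and let $p$ be an allocation with at least one curtailed load. A self-enforcing stabilizer for $p$ exists if and only if $p$ is cohesive. In that case the first-order law (8) below is one, and its trajectories satisfy $|g(t)-g^*|=O(1/t)$.*

*Proof of necessity.* Suppose that $p_i=0$. By (S2), the deviation $g_i\equiv1$ keeps $P_i$ above a positive constant, which violates (3). So $p>0$.

If $p$ is not efficient, sharing the surplus gives $g$ with $P(g)>p$. Holding this $g$ violates (3) for $S=N$.

Finally, let $S\ne N$ be self-sufficient, and let its members hold the corresponding $g_S>0$. By (S2), the other conductances stay below some $R>0$. For all $j\in S$ and all $t$,

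$$P_j(g(t))\ge P_j(g_S,R\mathbf 1)>P_j(g_S,2R\mathbf 1)\ge p_j.$$

This violates (3) if $S$ contains a curtailed load. ∎

Sufficiency is proved in Section IV, using the next two lemmas.

### B. Efficient Operating Points

**Lemma 2 (Loss Identity).** *Let $p=P(g^*)>0$ be efficient. Put $v^*=v(g^*)$, $J=DP(g^*)$ and $X=-Dv(g^*)$. Then $\ker J$ is spanned by a vector $r>0$. There are a bus vector $\lambda>0$ and a positive definite matrix $M$ such that, for all $g\ge0$,*

$$\sum_{k\in N}\lambda_k\,(p_k-P_k(g))=x^TMx,\qquad x=v^*-v(g). \tag{4}$$

*Moreover, if $P_k(g)\ge p_k$ for every $k$ with $g_k<g_k^*$, then $g\ge g^*$.*

*Proof.* The off-diagonal entries of $J$ are negative. By the Perron–Frobenius theorem, $J$ has a simple real eigenvalue with an eigenvector $r>0$. This eigenvalue is zero, since otherwise a small step along $r$ or $-r$ would raise every power.

Let $u=Xr>0$ and $G^*=G(g^*)$. The equation $Jr=0$ gives $G(r)v^*=2G^*u$. Differentiating (1) gives $G(r)v^*=(Y+G^*)u$. Hence $Yu=G^*u$.

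Set $\lambda_\beta=u_\beta/v_\beta^*$, $\Lambda=\operatorname{diag}(\lambda)$ and $M=(\Lambda Y+Y\Lambda)/2$. Then

$$2Mv^*=\Lambda(b-G^*v^*)+Yu=\Lambda b.$$

The least eigenvalue of $M$ has a positive eigenvector. Pairing it with this equation shows that the eigenvalue is positive. Also,

$$\sum_k\lambda_kP_k=v^T\Lambda(b-Yv)=2v^TMv^*-v^TMv,$$

which gives (4).

For the last statement, let $h=g\wedge g^*$. Lemma 1 gives $P(h)\ge p$, so (4) forces $v(h)=v^*$. As $h\le g^*$ and voltages are strictly decreasing, $h=g^*$. ∎

Differentiating (4) gives $\sum_k\lambda_k(J\gamma)_k=0$ for all $\gamma$. Therefore any $n-1$ rows of $J$ have kernel $\mathbb Rr$.

### C. The Collapse Path

From here to the end of Section IV, $p$ is cohesive, some load is curtailed, and every curtailed load is flexible. We allow $I\neq\emptyset$, so that one construction serves Theorems 1 and 2.

Let $p^F$ equal $p$ on $F$ and zero on $I$. Since $\sum_k\lambda_kp_k^F>0$, the matrix $[\,J\;\;p^F]$ has rank $n$, and its kernel is spanned by $(r,0)$. The implicit function theorem gives a smooth curve with

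$$P(\hat g(s))=p-\omega(s)p^F,\qquad \hat g(0)=g^*,\quad \hat g'(0)=r.$$

This is the nose curve obtained by scaling the flexible shares. By (4),

$$\omega(s)=as^2+O(s^3),\qquad a=\frac{(Xr)^TM(Xr)}{\sum_{k\in F}\lambda_kp_k}>0. \tag{5}$$

Fix $s_0>0$ such that $\hat g>0$, $\hat g'>0$ and $\omega(s)\ge as^2/2$ on $[-s_0,s_0]$. For $s\ge s_0$, continue the curve by the uncontrolled collapse

$$\hat g'=p-P(\hat g). \tag{6}$$

The velocity $y=\hat g'$ solves $y'=-DP(\hat g)y$, and the matrix $-DP$ has positive off-diagonal entries. Its initial value $\omega(s_0)p^F$ is nonnegative and nonzero. Hence $y>0$ for $s>s_0$. So every $\hat g_k$ is strictly increasing, and for $s>0$ we have $P(\hat g(s))\le p$, with strict inequality on $F$.

**Lemma 3 (Collapse Reaches Every Curtailed Load).** *Along (6), $\hat g_i(s)\to\infty$ for every curtailed load $i$.*

*Proof.* Let $S$ be the set of coordinates with finite limits $g_S^\infty$. For $j\in S$, the function $p_j-P_j(\hat g(s))$ is integrable, so it tends to zero along a sequence $s\to\infty$. Fix any $g_{-S}$. For large $s$,

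$$P_j(\hat g_S(s),g_{-S})\ge P_j(\hat g(s)).$$

In the limit, $P_j(g_S^\infty,g_{-S})\ge p_j$. Thus $S$ is self-sufficient.

If $S=N$, then $P(g^\infty)\ge p$ and $v(g^\infty)\ne v^*$, contrary to (4). So $S\ne N$, and by cohesion it contains no curtailed load. ∎

By Lemmas 1 and 3, we can fix $s_1>s_0$ such that $\bar g=\hat g(s_1)$ satisfies

$$g_i\ge\bar g_i\ \Longrightarrow\ P_i(g)\le p_i/2\qquad\text{for every curtailed } i. \tag{7}$$

Beyond $s_1$, redefine $\hat g(s)=\bar g+(s-s_1)\mathbf 1$.

## IV. Self-Enforcing Stabilizer Control

For $k\in F$, define a power target $\pi_k$ by $\pi_k(g_k)=p_k$ for $g_k\le g_k^*$, and

$$\pi_k(\hat g_k(s))=\min\{p_k,P_k(\hat g(s))\}-\varepsilon s^2,\qquad s\ge0.$$

This function is locally Lipschitz, because $\hat g_k'$ is bounded below by a positive constant for $k\in F$. For $k\in I$, put $\pi_k\equiv p_k$. The control law is

$$\dot g_k=\mu\,\sigma\big(\pi_k(g_k)-P_k\big),\qquad \sigma(e)=\frac{\exp(\kappa e)-1}{\kappa},\qquad k\in F, \tag{8}$$

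with positive parameters $\varepsilon,\kappa,\mu$.

The orthant $g\ge0$ is invariant. Since $\pi_k(g_k)\to-\infty$ as $g_k\to\infty$, an obedient flexible conductance is bounded uniformly over all deviations. This proves (S2).

**Remark 1.** Each load aims for slightly less than it would receive at the same conductance during the collapse. This restores the voltage. For large $\kappa$, a load responds quickly to a shortfall and backs off slowly, which prevents others from exploiting its lag.

### A. Stability Analysis

We use two standard facts [19, Sec. 3] about a locally Lipschitz system $\dot g=f(g)$ in which $f_k$ is nondecreasing in $g_j$ for $j\ne k$. Subsolutions and supersolutions preserve their initial order. A trajectory that starts where $f\ge0$ is nondecreasing, and one that starts where $f\le0$ is nonincreasing.

**Proposition 1 (Stability).** *For all $\varepsilon,\kappa,\mu>0$, the point $g^*$ is asymptotically stable for (2), (8) and attracts the box $[0,\hat g(s_0)]$. If $I=\emptyset$, it attracts every initial state, and $|g(t)-g^*|=O(1/t)$.*

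*Proof.* By Lemma 1, the closed-loop field $f$ has the monotonicity above. Let $\bar s=s_0$, or let $\bar s\ge s_0$ be arbitrary if $I=\emptyset$. By construction:

- $f(0)\ge0$, and $f(\hat g(s))\ge0$ for $-s_0\le s<0$;
- $f(\hat g(s))\le0$ for $0<s\le\bar s$, with strict inequality on $F$.

Let $g\le\hat g(\bar s)$ be an equilibrium. It has $P_k(g)=p_k$ whenever $g_k<g_k^*$, so $g\ge g^*$ by Lemma 2. Take the least $s\ge0$ with $g\le\hat g(s)$, and an index with $g_k=\hat g_k(s)$. If $s>0$, then $g\ne\hat g(s)$, since the latter is not an equilibrium. Lemma 1 then gives $f_k(g)<f_k(\hat g(s))\le0$, a contradiction. So $g=g^*$.

The monotone trajectories from $0$ and from $\hat g(\bar s)$ therefore converge to $g^*$, and so do all trajectories between them. The invariant boxes $[\hat g(-s),\hat g(s)]$ give Lyapunov stability.

If $I=\emptyset$, every entry of $f(\hat g(\pm s))$ has magnitude at least a constant times $s^2$ for $0<s\le s_0$. Let $\dot s=-c's^2$ with $c'>0$ small. Then $\hat g(-s(t))$ is a subsolution and $\hat g(s(t))$ is a supersolution, which gives the rate. ∎

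### B. Incentive Analysis

Deterrence follows from one inequality that holds on the whole state space. Let $\rho(g)=\min\{|g-g^*|^2,1\}$.

**Lemma 4 (Deterrence Inequality).** *For all sufficiently small $\varepsilon,c>0$ and all sufficiently large $\kappa$, the following holds. Let $i$ be curtailed and $g\ge0$. Let $e_k$, $k\ne i$, be real numbers with $e_k\ge\pi_k(g_k)-P_k(g)$ whenever $g_k<\bar g_k$. Then*

$$\lambda_i\,(P_i(g)-p_i)+c\,\rho(g)\le\sum_{k\ne i}\lambda_k\,\sigma(e_k). \tag{9}$$

*Proof.* It suffices to treat one $i$.

*Step 1: near $g^*$.* Here $g<\bar g$ and $\sigma$ is increasing, so we may take $e_k=\pi_k(g_k)-P_k(g)$. Identity (4) becomes

$$\lambda_i(P_i-p_i)=\sum_{k\ne i}\lambda_ke_k+\sum_{k\in F\setminus\{i\}}\lambda_k(p_k-\pi_k)-x^TMx. \tag{10}$$

Put $\gamma=g-g^*$. Uniformly in $\varepsilon\le1$,

$$x=X\gamma+O(|\gamma|^2),\qquad e_k=-(J\gamma)_k+O(|\gamma|^2),$$

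$$0\le p_k-\pi_k\le(ap_k+\varepsilon)\,\gamma_k^2/r_k^2+O(|\gamma|^3),\qquad k\in F.$$

Consider the quadratic form

$$Q(\gamma)=(X\gamma)^TM(X\gamma)-a\sum_{k\in F\setminus\{i\}}\lambda_kp_k\,\gamma_k^2/r_k^2 .$$

The deviator's own concession is missing from the sum, so (5) gives $Q(r)=a\lambda_ip_i>0$. The form $\sum_{k\ne i}\lambda_k(J\gamma)_k^2$ vanishes only on $\mathbb Rr$. By compactness of the unit sphere, there are $K,c_0>0$ with

$$Q(\gamma)+K\sum_{k\ne i}\lambda_k(J\gamma)_k^2\ge3c_0|\gamma|^2 .$$

Substitute this into (10). On a small open ball $U\subset\{g<\bar g\}$ about $g^*$, and for all small $\varepsilon$, we obtain

$$\lambda_i(P_i-p_i)+c_0|\gamma|^2\le\sum_{k\ne i}\lambda_k(e_k+Ke_k^2).$$

Shrink $U$ so that $|e_k|\le1/(3K)$ on it. We have $\exp(y)\ge1+y+y^2/3$ for $|y|\le1$, and $\sigma(e)$ is nondecreasing in $\kappa$. Hence $e_k+Ke_k^2\le\sigma(e_k)$ for all $\kappa\ge3K$. This proves (9) on $U$ for $c\le c_0$, and $U$ does not depend on $\varepsilon$, $c$ or $\kappa$.

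*Step 2: away from $g^*$.* Suppose that (9) fails at points $g^m\notin U$ with numbers $e^m$, for parameters $\varepsilon_m\to0$, $c_m\to0$ and $\kappa_m\to\infty$. Since $\sigma>-1/\kappa$, we get $\liminf P_i(g^m)\ge p_i$. Since $P_i$ is bounded, each $\sigma(e_k^m)$ is bounded above, so $\limsup e_k^m\le0$.

Pass to a subsequence along which $g^m\wedge\bar g\to h$. These points lie outside $U$, so $h\ne g^*$. By (7), $g_i^m<\bar g_i$ for large $m$. Truncating other coordinates can only raise a load's power. Hence $P_i(h)\ge p_i$, and (7) gives $h_i<\bar g_i$.

Write $\pi^0$ for the target with $\varepsilon=0$. The same truncation argument gives

$$P_k(h)\ge\pi_k^0(h_k)\qquad\text{whenever } h_k<\bar g_k. \tag{11}$$

This includes $k=i$, because $\pi_i^0\le p_i$.

By (11) and Lemma 2, $h\ge g^*$. Take the largest $s\ge0$ with $\hat g(s)\le h$, and an index with $h_k=\hat g_k(s)$. Since $h_i<\bar g_i$, we have $s<s_1$, and so $h_k<\bar g_k$. By (11),

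$$P_k(h)\ge\pi_k^0(h_k)\ge P_k(\hat g(s)).$$

Strict monotonicity forces $h=\hat g(s)$. Then $s>0$, so $P_i(h)<p_i$, a contradiction. ∎

Fix $\varepsilon,\kappa,c$ as in Lemma 4.

*Proof of sufficiency in Theorem 1.* Only (S3) remains. Apply (9) at each time, with the following choices.

- For an obedient load, take $e_k=\pi_k(g_k)-P_k$. Then $\sigma(e_k)=\dot g_k/\mu$.
- For $j\in S\setminus\{i\}$, take $e_j=(p_j-P_j)_+$, which is allowed because $\pi_j\le p_j$. Then $\sigma(e_j)\le\exp(\kappa p_j)\,e_j$.

Integration gives

$$\lambda_i\int_0^T(P_i-p_i)\,dt\le\frac1\mu\sum_{k\notin S}\lambda_kg_k(T)+\sum_{j\in S\setminus\{i\}}\lambda_j\exp(\kappa p_j)\int_0^T(p_j-P_j)_+\,dt .$$

The first sum is bounded uniformly in $T$ and in the deviation. This is (3). ∎

**Remark 2.** Beyond positivity and efficiency, cohesion was used only in Lemma 3. So, with $F=N$, a positive efficient allocation is cohesive exactly when the collapse (6) sends every curtailed conductance to infinity. A single trajectory decides the condition for all coalitions.

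### C. Inflexible Loads

Global stability is impossible when $I\ne\emptyset$. By Lemma 1, an inflexible conductance above $C_0/P_{0,k}$ diverges whatever the other loads do. Inflexible loads also lack the asymmetric response $\sigma$, so a deviator might profit by keeping them in oscillation or by driving them into collapse. A small gain $\mu$ excludes both.

**Theorem 2 (Self-Enforcement with Inflexible Loads).** *Let $p$ be a cohesive allocation that curtails some load and fully serves the inflexible ones. For all sufficiently small $\mu$, the system (2), (8) has the following properties.*

1. *The point $g^*$ is asymptotically stable and attracts $[0,\hat g(s_0)]$.*
2. *From any initial state, a curtailed load $i$ that deviates alone has $\limsup_{T\to\infty}\frac1T\int_0^TP_i\,dt\le p_i$.*

*Thus obedience is a Nash equilibrium from every state attracted to $g^*$.*

*Proof.* Part 1 is Proposition 1. For part 2, choose $R\ge1+\max_k\bar g_k$ so large that $\pi_k\le-1$ on $[R,\infty)$ for $k\in F$, and $C_0/R<p_k$ for $k\in I$.

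After a finite time, every obedient flexible conductance stays in $[0,R]$. Each inflexible conductance either stays in $[0,R]$ or eventually stays above $R$. In the second case we call the load *lost*. Discard the initial interval, and let $L$ be the set of loads $k\ne i$ that are not lost.

Put $\gamma=g-g^*$, $e_k=\pi_k(g_k)-P_k$, and

$$d=|x|^2+\sum_{k\in L}\gamma_k^2,\qquad W=\sum_{k\in L\cap F}\frac{\lambda_kg_k}{\mu}+\sum_{k\in L\cap I}\lambda_kg_k .$$

Both $d$ and $W$ are bounded, and $|e_k|\le C\sqrt d$ for $k\in L$. Divide time into windows of length $\tau\ge1$, and assume $\mu\le\tau^{-2}$. The constants $C$ in this proof do not depend on $\tau$, $\mu$, the initial state or the deviation.

On each window we apply Lemma 4 at the point $\tilde g$ of Lemma 1, with numbers $\tilde e_k$ chosen as follows.

*Flexible loads in $L$.* Here $|\dot g_k|\le C\mu\sqrt d$, and $|\pi_k'|\le C|\gamma_k|$ almost everywhere on $[0,R]$. So $\pi_k(g_k(t))$ varies by at most $C\langle d\rangle/\tau$ over the window. As a weighted mean, $\tilde g_k$ is a value that $g_k$ takes in the window. Since $P_k(\tilde g)\ge\langle P_k\rangle$, we may take $\tilde e_k=\langle e_k\rangle+C\langle d\rangle/\tau$. By Jensen's inequality,

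$$\sigma(\tilde e_k)\le\langle\dot g_k\rangle/\mu+C\langle d\rangle/\tau .$$

*Inflexible loads in $L$.* Take $\tilde e_k=\langle e_k\rangle=\langle\dot g_k\rangle$. On the window,

$$\max\gamma_k^2\le\langle\gamma_k^2\rangle+2\tau\langle|\gamma_k\dot g_k|\rangle\le C\tau\langle d\rangle .$$

Hence $\tilde e_k^2\le4\max\gamma_k^2/\tau^2\le C\langle d\rangle/\tau$, and $\sigma(\tilde e_k)\le\langle\dot g_k\rangle+C\langle d\rangle/\tau$.

*Lost loads.* Here $\tilde g_k>\bar g_k$, so we may take $\tilde e_k=0$.

Lemma 4 now gives

$$\lambda_i\langle P_i-p_i\rangle+c\,\rho(\tilde g)\le\langle\dot W\rangle+C\langle d\rangle/\tau. \tag{12}$$

If a load is lost, then $\rho(\tilde g)=1$. For large $\tau$ the last term is at most $c$, and summing over windows proves the claim.

Suppose now that no load is lost, and that the time average of $P_i-p_i$ has upper limit $\Delta>0$. Choose horizons that are multiples of $\tau$, along which this limit is attained and all averages below converge. Denote the limiting averages by overlines.

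Identity (10) holds at every state. Since $e_k\le\sigma(e_k)$, it gives

$$\lambda_i(P_i-p_i)+x^TMx\le\dot W+C\sum_{k\in F\setminus\{i\}}\gamma_k^2 .$$

For $k\in I$, we have $\dot g_k=-(v_k^*)^2\gamma_k+g_k\big((v_k^*)^2-v_k^2\big)$, and so

$$\tfrac{d}{dt}\gamma_k^2\le-(v_k^*)^2\gamma_k^2+C|x|^2 .$$

Averaging these two inequalities and using $\Delta>0$ yields $\overline d\le C\sum_{k\in F\setminus\{i\}}\overline{\gamma_k^2}$.

For $k\in F\setminus\{i\}$, the bound on $\dot g_k$ gives $\langle\gamma_k^2\rangle\le C\rho(\tilde g)+C\langle d\rangle/\tau^2$. Therefore $\overline d\le C\,\overline{\rho(\tilde g)}$ for large $\tau$. Averaging (12),

$$\lambda_i\Delta+(c-C/\tau)\,\overline{\rho(\tilde g)}\le0 .$$

For large $\tau$ this contradicts $\Delta>0$. ∎

## V. Allocation of the Curtailment

It remains to show that cohesive allocations exist. Let all loads be flexible. Our rule adapts the algorithm of [17], with claims capped by demands as in the uniform rule [18].

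Fix weights $\theta_k>0$ and a number $\Gamma\ge\max_\beta Y_{\beta\beta}$. A coalition $S$ *secures* claims $q_S$ if some $g\in[0,\Gamma]^n$ has $g_k=\Gamma$ outside $S$ and $P_S(g)\ge q_S$. If two coalitions secure their claims through $g$ and $g'$, their union does so through $g\wedge g'$. So there is always a largest coalition that secures its claims.

**Descending rule.** Lower a level $\ell$ continuously from any $\ell_0\ge\max_k\theta_kP_{0,k}$. Each unsettled load claims $\min\{P_{0,k},\ell/\theta_k\}$. At every level, the members of the largest securing coalition become *settled*, and keep their current claims from then on. The output $p$ is the vector of final claims.

By compactness, each successive settling level is attained. The rule ends at a positive level, because the conductances that serve the settled loads give positive power to all the others. Thus $p>0$.

**Theorem 3 (Existence and Truthfulness).** *Suppose that no $g$ satisfies $P(g)\ge P_0$. Then the descending rule returns a cohesive allocation. Moreover, no group of loads can misreport its demands so that every member is allotted strictly more useful power $\min\{p_k,P_{0,k}\}$.*

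*Proof.* We first establish the following property.

(∗) No coalition $S$ with a curtailed member secures claims $q_S\ge p_S$ with $q_S\ne p_S$.

Otherwise, sharing the surplus lets $S$ secure claims strictly above $p_S$. Let $\ell$ be the level at which its last member settled. Loads settled at $\ell_0$ are fully served, so $\ell<\ell_0$. At levels just above $\ell$, the claims of $S$ are arbitrarily close to $p_S$. Hence all of $S$ would have settled earlier, a contradiction.

*Cohesion.* Suppose that the total load conductance at a bus $\beta$ exceeds $\Gamma$. Scaling the conductances there by a common factor, down to a total of $\Gamma$, lowers no load's power. Indeed, the Thévenin conductance $y$ seen from the bus satisfies $y\le Y_{\beta\beta}\le\Gamma$, and $t/(t+y)^2$ decreases for $t\ge y$. Loads elsewhere gain by Lemma 1.

At termination $N$ secures $p$ through some $g$, so some load is curtailed. By (∗), $P(g)=p$. Scaling and (∗) show that $p$ is efficient.

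Now let $S\ne N$ be self-sufficient. It shares no bus with an outsider, who could otherwise drive that bus voltage to zero. With all outsiders at $\Gamma$, its members receive strictly more than $p_S$. After scaling at its own buses, $S$ secures claims above $p_S$. By (∗), it has no curtailed member.

*Truthfulness.* Suppose that a group $A$ misreports and obtains an output $p'$ that every member strictly prefers. Then every $j\in A$ is curtailed under $p$, and $p'_j>p_j$. Start both runs at the same $\ell_0$. Let $\ell$ be the first level at which a member of $A$ settles in either run. Above $\ell$, the two runs settle the same loads with the same claims.

If $j\in A$ settles at $\ell$ in the truthful run, then $p_j=\ell/\theta_j\ge p'_j$, a contradiction. Otherwise, in the other run, a coalition $S$ that meets $A$ secures $p'_S$ at level $\ell$. Each $k\in S\setminus A$ has the same claim at that level in both runs, and claims never rise, so $p'_k\ge p_k$. This contradicts (∗). ∎

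By Theorems 1 and 3, every overloaded network of flexible loads has a self-enforcing stabilizer with a Pareto efficient equilibrium.

## VI. Illustrations

### A. A Two-Bus Feeder

Connect a unit voltage source to bus 1, and bus 1 to bus 2, by unit conductances. Place one curtailed load at each bus. Load 2 can guarantee nothing. Load 1 can guarantee $1/8$, its maximum power when bus 2 is shorted.

An efficient allocation is therefore cohesive exactly when $p_1>1/8$ and $p_2>0$. Load 2 never receives more than $1/8$, so no self-enforcing stabilizer can split the power equally.

### B. The Star Network and the Cost of Self-Enforcement

In the star, any outsider can drive the common voltage to zero. So every positive allocation with total $P_{\max}$ is cohesive. In particular, Theorems 1 and 2 cover the allocation of [1] whenever its shares are positive.

Our design uses the network parameters and converges only algebraically. The next theorem shows that knowledge of the network is needed and that exponential stability is impossible.

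**Theorem 4 (Cost of Self-Enforcement).** *Consider a star with $n$ flexible loads, all curtailed, and any self-enforcing stabilizer designed for line conductance $g_l$.*

1. *If the same controllers run on a line of conductance $(1-\delta)g_l$, $0<\delta<1$, their total power satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^TP_{\rm tot}\,dt\le\frac{(1-\delta)P_{\max}}{1+(n-1)\delta}. \tag{13}$$
2. *The equilibrium on the nominal line is not locally exponentially stable.*
3. *For equal shares $p_k=P_{\max}/n$, the law*
$$\dot g_k=\phi(v)-P_k,\qquad \phi(v)=\Big[\frac{P_{\max}}n-\frac{g_l}{n-1}\Big(\frac E2-v\Big)_+^2\Big]_+ \tag{14}$$
*is a self-enforcing stabilizer that attains (13) for every $\delta$.*

*Proof.* (1) Let $g(t)$ be a closed-loop trajectory on the weak line, with powers $P_k$. On the nominal line, from the same initial state, let load $i$ deviate to the conductance

$$g_i(t)+\frac{\delta}{1-\delta}\sum_kg_k(t).$$

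This reproduces the voltage of the weak line, so the obedient loads follow the same trajectories. The deviator receives $P_i+\frac{\delta}{1-\delta}P_{\rm tot}$. Apply (3), sum over $i$, and use $\sum_ip_i=P_{\max}$. The result is (13).

(2) Suppose that the equilibrium is exponentially stable. For some $T$, the time-$T$ flow at least halves small distances to it. Weakening the line changes the locally Lipschitz vector field by $O(\delta)$. By Gronwall's inequality on successive intervals of length $T$, the weak-line trajectory from the equilibrium stays within $O(\delta)$ of it. Then $v=E/2+O(\delta)$, and

$$P_{\rm tot}=(1-\delta)\big(P_{\max}-g_l(E/2-v)^2\big)=(1-\delta)P_{\max}\big(1-O(\delta^2)\big).$$

This contradicts (13) for small $\delta$.

(3) The function $\phi$ is bounded and vanishes near $v=0$, which gives (S2). An obedient load satisfies

$$p_k-P_k\le\dot g_k+\frac{g_l}{n-1}(E/2-v)^2 .$$

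At most $n-1$ loads are obedient, so

$$\sum_{j\in S}(P_j-p_j)=\sum_{k\notin S}(p_k-P_k)-g_l(E/2-v)^2\le\sum_{k\notin S}\dot g_k. \tag{15}$$

This gives (S3).

Now let $0\le\delta<1$ and $\Pi(v)=g_lv(E-v)$. When all loads obey, the total conductance has derivative $n\phi(v)-(1-\delta)\Pi(v)$. This is positive for $v>E/2$. For $0<v\le E/2$, we have $n\phi=(n\Pi-P_{\max})_+/(n-1)$, so the derivative has the sign of

$$(1+(n-1)\delta)\,\Pi(v)-P_{\max}.$$

Hence $v$ converges monotonically to the unique zero of this expression in $(0,E/2]$, which gives equality in (13). Finally, $\frac{d}{dt}(g_j-g_k)=-v^2(g_j-g_k)$. Taking $\delta=0$ proves (S1). ∎

## VII. Conclusions

Stabilizing voltage collapse in a known resistive DC network does not require loads to act against their own interest. With flexible loads, the cohesive allocations are exactly those that local controllers can both globally stabilize and enforce, and one exists for every overload. In the star, the cost is a sensitivity to errors in capacity that grows with the number of curtailed loads.

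The results concern a static network without voltage limits, and payoffs are undiscounted. The admissible gains in (8) come from a compactness argument and are not given explicitly. Three questions remain open:

- Inequality (3) allows members of a coalition to take turns accepting shortfalls. By (15), this does not pay in the star under (14), but we have not excluded it in general networks.
- We treated misreporting and disobedience separately, and have not analyzed a load that does both.
- The proofs rely on the monotonicity in Lemma 1, which can fail in AC networks.

## References

[1] C. Avraam, J. Rines, A. Sarker, F. Paganini, and E. Mallada, "Voltage collapse stabilization: A game theory viewpoint," arXiv:1810.10133, 2018.

[2] C. Avraam and E. Mallada, "Voltage collapse stabilization in star DC networks," arXiv:2104.09381, 2021.

[3] I. Dobson and H.-D. Chiang, "Towards a theory of voltage collapse in electric power systems," *Systems & Control Letters*, 1989.

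[4] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads, Part I," arXiv:2010.01076, 2020.

[5] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "On the existence and long-term stability of voltage equilibria in power systems with constant power loads," arXiv:1809.08127, 2018.

[6] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Transactions on Power Systems*, 2014.

[7] D. Fudenberg and E. Maskin, "The folk theorem in repeated games with discounting or with incomplete information," *Econometrica*, 1986.

[8] R. J. Aumann, "Acceptable points in general cooperative n-person games," in *Contributions to the Theory of Games IV*, 1959.

[9] R. J. Aumann, "The core of a cooperative game without side payments," *Transactions of the AMS*, 1961.

[10] S. A. Matthews, "Achievable outcomes of dynamic contribution games," PIER Working Paper 11-016, 2011.

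[11] J. W. Friedman and L. Samuelson, "Subgame perfect equilibrium with continuous reaction functions," *Games and Economic Behavior*, 1990.

[12] N. Jaakkola and F. Wagener, "Markov-perfect equilibria in differential games, with an application to climate policy," *Review of Economic Studies*, manuscript, 2026.

[13] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, 1992.

[14] B. Holmström, "Moral hazard in teams," *Bell Journal of Economics*, 1982.

[15] M. Elliott and B. Golub, "A network approach to public goods," *Journal of Political Economy*, 2019.

[16] S. Dashkovskiy, B. Rüffer, and F. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM Journal on Control and Optimization*, 2010.

[17] B. Dutta and D. Ray, "A concept of egalitarianism under participation constraints," *Econometrica*, 1989.

[18] Y. Sprumont, "The division problem with single-peaked preferences: A characterization of the uniform allocation rule," *Econometrica*, 1991.

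[19] M. W. Hirsch and H. L. Smith, "Monotone dynamical systems," in *Handbook of Differential Equations: Ordinary Differential Equations*, vol. 2, 2005.
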